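# How Far Is Optimal Data Mining from Optimal Learning? Sharp Bounds on Price Informativeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much more informative would prices be if an optimally stopped data miner were replaced by the best possible learner? I study this question in the model of Ke (2023), with Gaussian signals and noise and decreasing return in data efficacy. The bounds cover all forecasting rules when coefficients are Gaussian, and all rules linear in past payoffs otherwise. For independent signals, I find the exact large-sample frontier between the miner's informativeness $q$ and the best attainable informativeness $Q$, and I construct an economy that attains it. On a log scale, at most half of the gap between the miner's residual variance and the noise floor can be closed. Yet $Q/q$ can grow like $\frac12\log(1/q)$ as $q\to0$. When informativeness is small, I also find the sharp logarithmic bound under arbitrary correlation. Its constant is twice the one for independent signals.

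**JEL Code:** G12, G14, C11

**Keywords:** Data mining, Price informativeness, Cost of complexity, Limits to learning, Factor zoo

## 1 Introduction

Investors tend to find their best predictors first. Ke (2023) shows that this can make further search harmful. The investor in that model has a fixed training history and the same prior on every signal she owns, so she runs a ridge regression. Weak late signals dilute strong early ones, and price informativeness peaks at a finite level of data mining.

However, this peak is an optimum within one family of forecasts. A better learner could keep the late signals and trust them less. How much of the cost of complexity would she avoid? The answer depends on the whole data efficacy curve, which is hard to observe. In this paper, I bound the gain using only the height of the peak and the learnable share of the payoff.

Normalize payoff variance to one. Let $R$ be the learnable share, $T$ the length of the history, and $q$ the informativeness of a miner who chooses both depth and shrinkage optimally. Signals and noise are Gaussian. Let $Q$ be the informativeness of the best rule when coefficients are also Gaussian. For other coefficient distributions, $Q$ is the value of the best rule linear in past payoffs.

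My first result concerns independent signals. As $T\to\infty$, the pairs with $q>0$ that concave efficacy curves can produce are exactly those with $q\le Q\le\Phi(q,R)$, where $\Phi$ solves an explicit scalar equation. The frontier satisfies

$$(1-\Phi)^2\ge(1-q)(1-R),\qquad \Phi\sim\tfrac12\,q\log(1/q)\ \text{ as }q\to0 .$$

The first relation is a lower bound on learning. Residual variance cannot fall below the geometric mean of the miner's residual variance and the noise variance. The second says that the optimal miner can still capture a vanishing fraction of the attainable informativeness. An investor does not need to know the efficacy curve to obtain this gain.

My second result concerns correlated signals. A factor zoo in which some signals repeat others can break the frontier by an unbounded factor. A logarithmic bound nevertheless holds for every correlation matrix. Let $\bar c$ be the number of available signals per observation. When $Q$ is small, $R$ is bounded away from one, and $T$ and $\bar c/q$ are large, the worst-case ratio $Q/q$ is asymptotic to $\frac12\log(\bar c/q)$. For independent signals it is $\frac14\log(\bar c/q)$.

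**Literature** This paper belongs to the study of high-dimensional learning in asset markets (Martin and Nagel (2022), Kelly et al. (2024), Shen and Xiu (2025)). The model and the optimum that I benchmark are from Ke (2023).

The closest statistical work is Ignatiadis and Lolas (2021). For a given set of feature groups, they compute the risk of group-specific and single-penalty ridge regression, ask when a group is worth dropping, and learn the optimal penalties. Ma et al. (2015) learn monotone shrinkage in orthonormal designs, and Ayme and Loureiro (2025) characterize the best linear rule. The fixed point in Lemma 1 is also known (Tse and Hanly (1999), Dobriban and Wager (2018), Cheng and Montanari (2024)). These papers evaluate or learn a given variance profile. I solve the extremal problem over all decreasing profiles. To my knowledge, the frontier and the sharp constant under correlation are new.

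The paper also connects to comparisons between selection and shrinkage. Breiman and Freedman (1983) study when to stop adding ordered regressors. In orthogonal designs, ideal selection has at most twice the estimation risk of ideal linear shrinkage (see Donoho and Johnstone (1994)). Dhillon et al. (2013) and Peng and Yang (2022) give related comparisons. Such results concern the excess risk $R-q$, and they place no useful limit on $Q/q$ when $q$ is small. My first proof uses majorization (Hardy et al. (1952)), and its logarithm is a version of the familiar gap between $\ell_2$ and weak $\ell_2$.

Section 2 gives a numerical illustration and Section 3 sets up the model. Sections 4 and 5 treat independent and correlated signals, and Section 6 concludes. The appendix contains two extensions and the proofs.

## 2 Evidence of Room for Improvement

The calibration in Ke (2023) has $R=10/11$ and efficacy $\kappa(c)=c/(1+c)$, where $c$ is the number of mined signals per observation. In the large-sample limit, Lemma 1 below gives

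$$(R-q)^2=4q(1-q),\qquad Q=R-\sqrt{R(1-Q)}\,\arctan\sqrt{R/(1-Q)} .$$

Thus $q\approx0.166$ and $Q\approx0.215$, a gain of about 30%. Another concave curve with the same $q$ and $R$ allows informativeness to double, and none allows more than the value in Table 1.

| Miner's optimum $q$ | 0.010 | 0.050 | 0.166 | 0.500 | 0.800 |
|---|---|---|---|---|---|
| Frontier $\Phi(q,R)$ | 0.033 | 0.128 | 0.332 | 0.699 | 0.861 |

Table 1: Rounded solutions of equation (5) for $R=10/11$.

## 3 An Asset Pricing Model with Ordered Signals

### 3.1 Environment

There are $N$ signals, listed in order of discovery, and $\bar c=N/T$. The payoff is

$$f_{t+1}=\beta'X_t+\epsilon_{t+1}.$$

**Assumption 1.** The vectors $X_t$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is a correlation matrix that may be singular. The shocks are i.i.d. $N(0,\sigma^2)$. Signals, shocks and $\beta$ are mutually independent. The coefficients satisfy $E[\beta]=0$ and $E[\beta\beta']=\mathrm{diag}(d_1,\dots,d_N)$, with $\sum_jd_j=R\in(0,1)$ and $\sigma^2=1-R$.

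**Assumption 2 (Decreasing return in data efficacy).** $d_1\ge d_2\ge\dots\ge d_N$.

Write $k_p=d_1+\dots+d_p$. Data efficacy at depth $p$ is $k_p/R$, as in equation (45) of Ke (2023), and Assumption 2 says that it is concave. Randomly placed redundant signals are a special case, with $d_j$ proportional to the probability that signal $j$ is a true predictor.

### 3.2 Price Informativeness and the Two Learners

A *rule* is a square-integrable forecast $\hat f$ of the next payoff $f$. It may use $T$ past observations, the current signals, and independent randomization. The price is $\hat f$ minus a constant risk discount, as in the large-sample equilibrium of Ke (2023). Forecasting price efficiency is therefore

$$FPE(\hat f)=\frac{\mathrm{Cov}(f,\hat f)^2}{\mathrm{Var}(\hat f)}=\max_{a,b}\big\{1-E(f-a-b\hat f)^2\big\},\tag{1}$$

where expectations also average over $\beta$.

Let $\mathbf f$ be the vector of past payoffs and $\mathbf X_p$ the $T\times p$ history of the first $p$ signals. A data miner with depth $p$ and shrinkage $\tau>0$ applies the following coefficients to the current values of those signals:

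$$\hat\beta=(\tau I+\mathbf X_p'\mathbf X_p/T)^{-1}\mathbf X_p'\mathbf f/T.\tag{2}$$

**Definition 3.1.** The *miner's optimum* $q$ is the supremum of $FPE$ over $p\le N$ and $\tau>0$. The *learning limit* $Q$ is the supremum of $FPE$ over all rules when $\beta$ is Gaussian.

**Remark 1 (Non-Gaussian coefficients).** The $FPE$ of a rule linear in $\mathbf f$ depends on the law of $\beta$ only through $d$, and the Gaussian posterior mean is such a rule. Hence $Q$ is the value of the best linear rule under every law in Assumption 1. It is also the most that any rule can guarantee across those laws. Appendix A.2 bounds nonlinear rules when some signals are redundant.

### 3.3 Benchmark: A Given Efficacy Curve

Throughout, $h(u)=u/(1+u)$ and $\varepsilon_T=6/(\sigma^4\sqrt T)$. Let $\mathcal Q(d)$ and $F(c,k)$ be the unique solutions in $[0,1)$ of

$$\mathcal Q=\sum_jd_j\,h\Big(\frac{Td_j}{1-\mathcal Q}\Big),\tag{3}$$

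$$k(k-F)=cF(1-F).\tag{4}$$

**Lemma 1 (Informativeness with independent signals).** *Under Assumptions 1 and 2 with $\Sigma=I$,*

$$|Q-\mathcal Q(d)|\le\varepsilon_T,\qquad\Big|q-\max_{1\le p\le N}F(p/T,k_p)\Big|\le\varepsilon_T .$$

For given $R$, the error does not depend on $N$ or $d$. This allows me to optimize over economies.

## 4 The Frontier with Independent Signals

For $0<x<R$, let $\Phi(x,R)$ be the unique $y\in[0,1)$ with

$$y=x+\frac{x(1-x)}{2(1-y)}\log\left(1+\frac{2(1-y)(R-x)}{x(2-x-y)}\right),\tag{5}$$

and set $\Phi(x,R)=R$ for $x\ge R$. Define the concave curve

$$\bar k(c)=\min\Big\{R,\ \tfrac12\Big(x+\sqrt{x^2+4cx(1-x)}\Big)\Big\},\qquad c\ge0.\tag{6}$$

**Proposition 4.1 (Exact frontier).** *Consider economies that satisfy Assumptions 1 and 2 with $\Sigma=I$.*

1. *For every $T$, $N$ and $d$,*
$$q\le Q\le\Phi(q+\varepsilon_T,R)+\varepsilon_T .$$
2. *Fix $0<x<R<1$. Let $k_p=\bar k(p/T)$ for $p\ge1$, and let $N$ be the first $p$ with $k_p=R$. Then $q\to x$ and $Q\to\Phi(x,R)$ as $T\to\infty$.*
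3. *Every pair $(x,y)$ with $0<x<R$ and $x\le y\le\Phi(x,R)$ is the limit of $(q,Q)$ along some sequence of economies with learnable share $R$ and $T\to\infty$.*

In the economy of part 2, a share $x$ of payoff variance is easy to learn. After that, each signal adds just enough predictability to offset the dilution it causes. The miner's limiting informativeness equals $x$ at every depth, so further search looks worthless to her. A learner who shrinks later signals more gains from every one of them.

**Corollary 1 (Two ends of the frontier).** *Let $0<x<R<1$ and $\Phi=\Phi(x,R)$.*

1. *We have $(1-\Phi)^2\ge(1-x)(1-R)$. For fixed $R$, $(R-\Phi)/(R-x)\to\frac12$ as $x\uparrow R$.*
2. *We have $\Phi\le x+\frac{x}{2(1-\Phi)}\log\frac Rx$. For fixed $R$, $\Phi/x=1+\frac12\log\frac Rx+o(1)$ as $x\downarrow0$.*

Measure the miner's cost of complexity by $\log\frac{1-q}{1-R}$. Part 1 says that, in large samples, at least half of this cost remains at the learning limit. The fraction one half is sharp for every $R$.

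## 5 Correlated Signals

With correlated signals, an equal prior on signals is an unequal prior on the underlying factors. Factors that have been discovered many times receive more weight. The miner's prior covariance need not commute with the true one, and the argument of Section 4 no longer applies. Write $\log_+u=\max\{\log u,0\}$.

**Proposition 5.1 (Every correlation matrix).** *Under Assumptions 1 and 2 with $T\ge12$,*

$$\frac Q{1+Q}\le q\Big[31+C\log_+\frac{\bar c}q\Big]+\varepsilon_T\tag{7}$$

*holds with $C=20$. For every $\bar R<1$ and $\eta>0$ there is $\delta>0$ such that (7) holds with $C=\frac12+\eta$ whenever $R\le\bar R$, $q\le\delta$ and $T\ge1/\delta$.*

The proof uses one miner for each threshold $\theta$, who keeps the signals with $d_j\ge\theta$. A trace inequality bounds the learning limit by an integral of their performance over $\log\theta$.

**Proposition 5.2 (A worst-case factor zoo).** *There is a sequence of economies satisfying Assumptions 1 and 2, in which any two signals are independent or identical, such that $R\to0$, $\varepsilon_T=o(q)$, $\bar c/q\to\infty$, and*

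$$Q\ge\big(\tfrac12-o(1)\big)\,q\log\frac{\bar c}q,\qquad\frac Q{q\log(1/q)}\to\infty .$$

The last limit shows that independence cannot be dropped from Proposition 4.1.

**Corollary 2 (Correlation doubles the worst case).** *Consider sequences of economies satisfying Assumptions 1 and 2, with $R$ bounded away from one, $Q\to0$, $\varepsilon_T=o(q)$ and $\bar c/q\to\infty$. The largest possible value of*

$$\limsup\frac Q{q\log(\bar c/q)}$$

*is $\frac12$. Among sequences with $\Sigma=I$, it is $\frac14$.*

## 6 Conclusion

With independent signals and decreasing returns, the miner's optimum and the learnable share determine exactly how high the learning limit can be in large samples. At least half of the logarithmic cost of complexity remains at that limit, although informativeness can rise by an unbounded factor when it starts low. Correlation doubles the constant in that factor. The exact frontier for correlated signals at high informativeness remains open.

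## A Additional Theoretical Results

### A.1 Unknown efficacy curve

The next result shows that the learning limit is feasible. It uses standard blocking and hold-out arguments, in the spirit of Ma et al. (2015) and Ignatiadis and Lolas (2021).

**Proposition A.1.** *Fix $\bar R<1$. There are rules that do not use $d$ or $R$ and attain $FPE\ge Q-o(1)$ as $T\to\infty$, uniformly under Assumptions 1 and 2 with $\Sigma=I$ and $R\le\bar R$.*

### A.2 Redundant signals

**Proposition A.2.** *Under Assumptions 1 and 2 with $\Sigma=I$, let $\beta_j=I_jb_j$. Here the $I_j\sim\mathrm{Bernoulli}(\pi_j)$ and $b_j\sim N(0,R/P)$ are all independent, and $\sum_j\pi_j=P$. Fix $R$ and $\omega=RT/P<\frac12$. As $T\to\infty$, every rule satisfies*

$$FPE\le\frac{(1+\omega)(1-\omega)^2}{(1-2\omega)^{3/2}}\,Q+o(1).$$

The values $R=10/11$ and $P=10T$ in Ke (2023) give $\omega=1/11$ and a factor below $1.22$. I do not claim that this factor is sharp.

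## B Proofs

**Proof of Lemma 1** With $m=1/(1-\mathcal Q)$, equation (3) reads $H_d(m)=1$, where

$$H_d(m)=\sigma^2m+\frac1T\sum_jh(Td_jm)=m\Big[1-\sum_jd_jh(Td_jm)\Big].\tag{8}$$

Since $H_d(1)\le1$ and $H_d'\ge\sigma^2$ on $[0,\infty)$, there is a unique root $m_d$, and it lies in $[1,\sigma^{-2}]$.

Let $\mathbf x_j$ be the history of signal $j$. Put $S=\sigma^2I+\sum_jd_j\mathbf x_j\mathbf x_j'$, and let $S_{-j}$ omit term $j$. Define $s_j=\mathbf x_j'S_{-j}^{-1}\mathbf x_j/T$ and $\hat m=\operatorname{tr}S^{-1}/T$.

The posterior mean of $\beta_j$ is $d_j\mathbf x_j'S^{-1}\mathbf f$. The Sherman–Morrison formula gives $d_j\mathbf x_j'S^{-1}\mathbf x_j=h(Td_js_j)$. Using also $\operatorname{tr}(S^{-1}S)=T$,

$$Q=\sum_jd_j\,E\,h(Td_js_j),\qquad1=\sigma^2\hat m+\frac1T\sum_jh(Td_js_j).\tag{9}$$

Given $S_{-j}$, the variable $s_j$ has mean $\operatorname{tr}S_{-j}^{-1}/T$ and variance at most $2/(T\sigma^4)$. Also $|\operatorname{tr}S_{-j}^{-1}-\operatorname{tr}S^{-1}|\le\sigma^{-2}$. Hence $E|s_j-\hat m|\le3/(\sigma^2\sqrt T)$.

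The map $s\mapsto h(Td_js)/T$ is $d_j$-Lipschitz, so (9) gives $E|H_d(\hat m)-1|\le3/(\sigma^2\sqrt T)$. Since $H_d'\ge\sigma^2$, we have $E|\hat m-m_d|\le3/(\sigma^4\sqrt T)$, and so

$$E|s_j-m_d|\le\varepsilon_T.\tag{10}$$

For $a\ge0$ we have $|h(as)-h(am_d)|\le|s-m_d|/m_d$. The first claim follows. Assumption 2 has not been used.

Now fix $p$. In a regression on the first $p$ signals, the omitted terms act as serially uncorrelated noise of variance $1-k_p$. This noise is independent of the included signals and uncorrelated with their coefficients. The mean squared error of any multiple of the ridge forecast is linear in $(d_1,\dots,d_p,1-k_p)$. By exchangeability, it is symmetric in $d_1,\dots,d_p$.

We may therefore replace these $d_j$ by $k_p/p$ and take coefficients and noise to be Gaussian. In that economy the posterior mean is (2) with $\tau=p(1-k_p)/(Tk_p)$, and (3) becomes (4). Its noise variance is at least $\sigma^2$, so the first claim gives the second. □

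**Proof of Proposition 4.1** Fix $0<x<R$. At height $k\in[x,R)$, the curve $\bar k$ has slope $\gamma(k)=x(1-x)/(2k-x)$. Define

$$\bar H(m)=\sigma^2m+\int_0^\infty h(m\bar k'(c))\,dc=m\Big[1-x-\int_x^Rh(m\gamma(k))\,dk\Big].$$

As before, $\bar H=1$ has a unique root $\bar m\in[1,\sigma^{-2}]$. With $y=1-1/\bar m$, this equation is

$$y=x+\int_x^R\frac{\gamma(k)}{\gamma(k)+1-y}\,dk.\tag{11}$$

Evaluating the integral gives (5).

*Part 1.* Clearly $q\le Q\le R$, so we may assume $x:=q+\varepsilon_T<R$. By Lemma 1, $F(p/T,k_p)\le x$ for every $p$. The other root of the quadratic (4) exceeds one. Hence $k_p(k_p-x)\le(p/T)x(1-x)$, which gives $k_p\le\bar k(p/T)$.

For $t>0$, let $p$ be the number of indices with $Td_j>t$. By Assumption 2,

$$\frac1T\sum_j\min\{Td_j,t\}=\frac{tp}T+R-k_p\ge\frac{tp}T+R-\bar k(p/T)\ge\int_0^\infty\min\{\bar k'(c),t\}\,dc .$$

Integrate this inequality using the identity

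$$h(mu)=\int_0^\infty\min\{u,t\}\,\frac{2m^2}{(1+mt)^3}\,dt .$$

We obtain $H_d\ge\bar H$. Hence $m_d\le\bar m$ and $\mathcal Q(d)\le\Phi(x,R)$. Lemma 1 completes this part.

*Part 2.* Concavity and $\bar k(0)\ge0$ give Assumption 2. For large $T$ we have $\max_pF(p/T,k_p)=x$, so $q\to x$.

For $j\ge2$, $Td_j$ is the average of $\bar k'$ over $[(j-1)/T,j/T]$. The function $h(m\bar k')$ is monotone with values in $[0,1]$, so $|H_d-\bar H|\le2/T$. Thus $m_d\to\bar m$ and $Q\to\Phi(x,R)$.

*Part 3.* For $R'\in[x,R]$, take $k_p=\min\{\bar k(p/T),R'+p/T^2\}$ until it reaches $R$. This sequence is concave. All values $F(p/T,k_p)$ are at most $x$, and the first tends to $x$. Hence $q\to x$.

The signals on the linear part have $d_j=T^{-2}$ and contribute at most $m/T$ to $\sum_jd_jh(Td_jm)$. By (8), $H_d$ converges pointwise to the function $\bar H$ built from $R'$. Hence $Q\to\Phi(x,R')$. By (11), this limit moves continuously from $x$ to $\Phi(x,R)$ as $R'$ moves from $x$ to $R$. □

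**Proof of Corollary 1** Put $u=1-x$ and $v=1-\Phi$, so that $\sigma^2\le v\le u$. Since $\gamma(k)\le u$, equation (11) gives $u-v\le(u-\sigma^2)u/(u+v)$. This rearranges to $v^2\ge u\sigma^2$. As $x\uparrow R$, both $v$ and $\gamma(k)$ tend to $\sigma^2$, so the integrand in (11) tends uniformly to $\frac12$.

For part 2, $v\le u$ implies that the argument of the logarithm in (5) is at most $R/x$. This proves the inequality and shows that $\Phi=O(x\log(1/x))$. Substituting this bound into (5) gives the expansion. □

**Proof of Proposition 5.1** I use the notation of Appendix C. In an eigenbasis of $K$, the Gaussian economy has independent signals, and its coefficient variances are the eigenvalues of $K$. Let $\mathcal Q$ solve (3) for these variances. By Lemma 1, $Q\le\mathcal Q+\varepsilon_T$.

Put $\Psi=\operatorname{tr}[Kh(TK)]$. We have $h(u/(1-\mathcal Q))=\varphi(h(u))$, where $\varphi(a)=a/(1-\mathcal Q+\mathcal Qa)$ is concave and vanishes at zero. Since $\operatorname{tr}K\le1$, Jensen's inequality gives $\mathcal Q\le\varphi(\Psi)$. This rearranges to $\mathcal Q/(1+\mathcal Q)\le\Psi$.

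Since $K=\int_0^\infty V_\theta\,d\theta$, we have $\Psi=\int_0^\infty\operatorname{tr}[V_\theta h(TK)]\,d\theta$. Split the integral at $\theta_0=\min\{q/N,1/T\}$ and $\theta_1=1/T$.

- The part below $\theta_0$ is at most $N\theta_0\le q$.
- The part above $\theta_1$ is at most $\sum_{d_j\ge1/T}d_j$. For these $j$ we have $TM_{\theta_1}\succeq v_jv_j'$. Operator monotonicity of $h$ gives $v_j'h(TM_{\theta_1})v_j\ge\frac12$, so this part is at most $2B(\theta_1)$.
- By Lemma 2, the middle part is at most $B(\theta_0)+2\sup_\theta G(\theta)\log_+(\bar c/q)$.

Lemma 3 now gives both versions of (7). □

**Proof of Proposition 5.2** *Construction.* For integers $J\ge3$ tending to infinity, set

$$W=J^2,\quad\gamma=1-\frac1J,\quad\Omega=\sum_{w=0}^W\gamma^w,\quad L=2^{W^2},\quad\Lambda=\sum_{n=1}^L\frac1n,\quad\rho=32^{-W},\quad\nu_w=2^{-W-w}.$$

Then $\Omega\sim J$, $\Lambda\sim W^2\log2$ and $\gamma^W\le e^{-J}$.

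For each level $1\le n\le L$ and type $0\le w\le W$, create $T\rho\gamma^w/(n\nu_w^2)$ independent standard normal factors. Choose $T\ge\rho^{-2}$ so that all these counts are integers. List each such factor $n2^{W-w}$ times in a row, and give each copy the variance $d_j=4^{-W}/(Tn)$. List the levels in increasing order. Assumption 2 holds, and the total coefficient on a type-$w$ factor has variance $\nu_w/T$.

Direct summation shows that the number of factors is at most $T\rho\Omega\Lambda16^W=o(T)$, and that

$$R\le\rho\Omega\Lambda4^W\to0,\qquad\rho\Omega L\le\bar c\le\rho\Omega L16^W,\qquad\varepsilon_T=O(\rho).$$

Lemma 1, applied to the factors, gives

$$Q\ge\rho\Lambda\sum_w\frac{\gamma^w}{1+\nu_w}-\varepsilon_T=(1-o(1))\rho\Omega\Lambda .$$

Lemma 3 gives $10q\ge B(d_1)\ge\rho\Omega/2$. It remains to prove

$$q\le(2+o(1))\rho\Omega.\tag{12}$$

Indeed, $q$ is then of order $\rho\Omega$. So $\varepsilon_T=o(q)$, $\log(\bar c/q)\sim\Lambda$ and $\log(1/q)=O(W)$, which give all the claims.

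*Reduction to a scalar ratio.* Fix a depth and $\tau>0$. Suppose $D$ factors are included, with $\mu_i$ copies of factor $i$. Apply (15) and (16) with $M=\mathrm{diag}(\mu_i)$ and $\lambda=T\tau$.

Let $\Pi$ project off the histories of the other $D-1$ included factors. Then $\Pi\preceq\lambda S_{-i}^{-1}\preceq I$, so $\lambda Z_i'S_{-i}^{-1}Z_i$ lies between a $\chi^2_{T-D+1}$ and a $\chi^2_T$ variable. The function $h(u)$ is concave in $u$ and convex in $1/u$. Jensen's inequality therefore gives

$$\frac{T-D-1}T\,h_i\le EA_{ii}\le h_i,\qquad h_i:=h(\mu_i/\tau).$$

Keeping only the shock term in (16) and applying Cauchy–Schwarz twice,

$$E\hat f^2\ge\sigma^2\sum_iE\frac{A_{ii}^2}{|Z_i|^2}\ge\frac{\sigma^2}T\sum_i(EA_{ii})^2 .$$

Let $w(i)$ be the type of factor $i$. Uniformly in the depth and $\tau$,

$$FPE\le(1+o(1))\,\frac{\big(T^{-1}\sum_i\nu_{w(i)}h_i\big)^2}{T^{-1}\sum_ih_i^2}.\tag{13}$$

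The inequality $(a+a')^2/(b+b')\le a^2/b+a'^2/b'$ lets us bound this ratio group by group. At most one factor is partly included, and it contributes at most $1/T\le\rho$.

*Bounding the ratio.* Suppose the list is cut in level $n_0$. Let $y_w$ be $n_0-1$ plus the fraction of type-$w$ factors of that level that are fully included. Put $\xi_w=2^{W-w}/\tau$ and $\zeta_w=\xi_wn_0$. Type $w$ contributes the following amounts to the two sums in (13):

$$a_w=\frac{\rho\gamma^w}{\nu_w}\int_0^{y_w}\frac{h(\xi_w\lceil u\rceil)}{\lceil u\rceil}\,du,\qquad b_w=\frac{\rho\gamma^w}{\nu_w^2}\int_0^{y_w}\frac{h(\xi_w\lceil u\rceil)^2}{\lceil u\rceil}\,du .$$

If $n_0=1$, then $a_w^2\le\rho\gamma^wb_w$, and the ratio is at most $\rho\Omega$. Otherwise $y_w\ge n_0/2$. Using $u\le\lceil u\rceil\le n_0$,

$$a_w\le\frac{\rho\gamma^w}{\nu_w}\min\{\log(1+\xi_wy_w),\Lambda\},\qquad b_w\ge\frac{\rho\gamma^w}{\nu_w^2}\,\frac{(\xi_wy_w)^2}{2(1+\zeta_w)^2}.\tag{14}$$

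For types with $\zeta_w\le1$, this gives $a_w^2/b_w\le2\rho\gamma^w(1+3\zeta_w)$. These $\zeta_w$ sum to at most 2, so these types contribute at most $2\rho\Omega+12\rho$.

The remaining types, if any, form a set $\{0,\dots,w_*\}$. Treat them as one group. By (14),

$$b_{w_*}\ge\frac{\rho\gamma^{w_*}}{32\nu_{w_*}^2},\qquad\sum_{w\le w_*}a_w\le\frac{\rho\gamma^{w_*}}{\nu_{w_*}}\sum_{i\ge0}(2\gamma)^{-i}\min\{\log(1+2^i\zeta_{w_*}),\Lambda\}.$$

Here $2\gamma\ge4/3$. If $w_*<W$, then $\zeta_{w_*}\le2$, and the group contributes $O(\rho)$. If $w_*=W$, it contributes $O(\rho\gamma^W\Lambda^2)=o(\rho)$. Since $\Omega\to\infty$, (12) follows. □

**Proof of Corollary 2** Propositions 5.1 and 5.2 give the constant $\frac12$.

For $\Sigma=I$, put $x=q+\varepsilon_T\sim q$. If $x\ge R$, then $Q\le x$. Otherwise $R=k_N\le\bar k(\bar c)$, so $R/x\le1+\sqrt{\bar c/x}$. Corollary 1 and $1-\Phi\ge1-R$ show first that $\Phi(x,R)\to0$, and then that $\Phi(x,R)\le(\frac14+o(1))\,x\log(\bar c/x)$. Proposition 4.1 gives the upper bound.

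For equality, take the economies in part 2 of Proposition 4.1, with $R$ fixed, $x\to0$ and $T$ growing fast enough. They have $\bar c/q\sim(R/x)^2$ and $Q/q\sim\frac12\log(R/x)$. □

**Proof of Proposition A.1** Constants in $O(\cdot)$ depend only on $\bar R$. Fix an integer $J\ge2$ and hold out $n=\lceil\sqrt T\rceil$ periods. Divide the first $J^2\ell$ signals into $J^2$ consecutive blocks of length $\ell=\lceil T/J\rceil$, padding with simulated useless signals if necessary. Let $D_b$ be the sum of the $d_j$ in block $b$, and let $D_0=1-\sum_{b\ge1}D_b$.

Let $Q(D)$ be the learning limit with $T-n$ observations, noise variance $D_0$, and variance $D_b/\ell$ on each signal of block $b$. Three changes lead from $d$ to this economy.

- The discarded signals have $Td_j\le1/J$. Treating them as noise changes (8) by at most $m^2/J$.
- Averaging within blocks changes (8) by at most $\ell/T$, by monotonicity.
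- Removing $n$ periods changes (8) by $O(mn/T)$.

By Lemma 1, $Q(D)=Q+O(1/J)+o(1)$.

Round $D$ to the probability vector $D'$ proportional to $(1+\lfloor J^3D_b\rfloor)_{b\ge0}$. The possible vectors $D'$ form a finite set that depends only on $J$, and their entries are at least $1/(2J^3)$. Moreover $D_b\le(1+2/J)D_b'$, so $\|D-D'\|_1\le4/J$. By (8) and Lemma 1, $Q(D')=Q(D)+O(1/J)+o(1)$.

For every vector $D'$ in the finite set, use the posterior mean of its economy as a candidate rule. By exchangeability within blocks, its true mean squared error is $\sum_bD_b\alpha_b$, where $\alpha_b\ge0$ and $\sum_bD_b'\alpha_b=1-Q(D')$. Thus every candidate has error at most $2J^3$. The candidate obtained by rounding $D$ has error at most $1-Q+O(1/J)+o(1)$.

Select the candidate with the smallest held-out error. Given $\beta$ and the training sample, each candidate's held-out residuals are i.i.d. centered Gaussian. Its estimated error therefore differs from its conditional error by at most $2J^3\sqrt{2/n}$ in mean. Selection costs $o(1)$ for fixed $J$. Let $J\to\infty$ slowly and apply (1). □

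**Proof of Proposition A.2** The best $FPE$ is $\sum_jE[E(\beta_j\mid\text{history})^2]$. Revealing $(I_i)_{i\ne j}$ can only increase term $j$.

Define $s_j$ as in Lemma 1, using the variances $I_iR/P$ for $i\ne j$. A sufficient statistic for $\beta_j$ is then $\sqrt{Ts_j}\,\beta_j$ plus standard normal noise. Put $u=\omega s_j$, and let $p_0$ and $p_1$ be the densities of $N(0,1)$ and $N(0,1+u)$. If $u<1$, the conditional value of term $j$ is

$$\frac RP\,\frac{\pi_j^2u}{(1+u)^2}\int\frac{y^2p_1^2}{\pi_jp_1+(1-\pi_j)p_0}\,dy\le\frac{Td_j^2s_j}{(1-u^2)^{3/2}} .$$

Here $d_j=\pi_jR/P$. The inequality uses convexity of the reciprocal and $\int y^2p_1\le\int y^2p_1^2/p_0=(1+u)^{1/2}(1-u)^{-3/2}$.

The total variance $V=\sigma^2+(R/P)\sum_{i\ne j}I_i$ tends to one in probability, uniformly in $j$. After dividing all variances by $V$, equation (3) gives $\mathcal Q\le h\big(\frac{\omega/V}{1-\mathcal Q}\big)$, and hence $\mathcal Q\le\omega/V$. By (10), $s_j\le1/(1-\omega)+o(1)$ outside an event whose probability vanishes uniformly in $j$.

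That event is independent of $\beta_j$, so it contributes $o(d_j)$ to term $j$. Sum over $j$ and use $\sum_jTd_j^2\le(1+\omega)\mathcal Q(d)$ together with Lemma 1. □

## C Auxiliary Theoretical Results

Write $X_{j,t}=v_j'z_t$, where $z_t$ is standard normal and the unit vectors $v_j$ span its space. Observing $X_t$ is equivalent to observing $z_t$. The loading of the payoff on $z_t$ has second moment $K=\sum_jd_jv_jv_j'$.

Let $g(u)=u/(1+u)^2=uh'(u)=h(u)-h(u)^2$. For $\theta>0$, define

$$V_\theta=\sum_{j:\,d_j\ge\theta}v_jv_j',\qquad M_\theta=\theta V_\theta\preceq K,$$

$$B(\theta)=\operatorname{tr}[Kh(TM_\theta)],\quad\psi(\theta)=\operatorname{tr}[M_\theta h(TM_\theta)],\quad G(\theta)=\operatorname{tr}[(K-M_\theta)g(TM_\theta)].$$

Both $\psi$ and $G$ lie in $[0,B]$. The matrix function $h(M)=I-(I+M)^{-1}$ is operator monotone on positive semidefinite matrices.

**Lemma 2 (Trace inequality).** *For $0<\theta_0\le\theta_1$,*

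$$\int_{\theta_0}^{\theta_1}\operatorname{tr}[V_\theta h(TK)]\,d\theta\le B(\theta_0)+2\int_{\theta_0}^{\theta_1}G(\theta)\,\frac{d\theta}\theta .$$

*Proof.* Work in an eigenbasis of $M_\theta$, with eigenvalues $\mu_i$. Jensen's inequality for the spectral measure of $K$, followed by concavity of $h$, gives

$$h(TK)_{ii}\le h(TK_{ii})\le h(T\mu_i)+Th'(T\mu_i)(K_{ii}-\mu_i).$$

Multiplying by $\mu_i$ and summing yields $\operatorname{tr}[M_\theta h(TK)]\le\psi(\theta)+G(\theta)$. It remains to show that

$$\int_{\theta_0}^{\theta_1}\psi(\theta)\,\frac{d\theta}\theta\le B(\theta_0)+\int_{\theta_0}^{\theta_1}G(\theta)\,\frac{d\theta}\theta .$$

Between the finitely many jumps of $V_\theta$, the derivative of $h(TM_\theta)$ in $\log\theta$ is $g(TM_\theta)$. At a jump, $V_\theta$ decreases, so $h(TM_\theta)$ also decreases. Hence, for $t\ge\theta_0$,

$$h(TM_t)\preceq h(TM_{\theta_0})+\int_{\theta_0}^tg(TM_\theta)\,\frac{d\theta}\theta .$$

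Take the trace against $V_t$ and integrate over $t\in[\theta_0,\theta_1]$. The left side becomes $\int\psi(t)\,dt/t$. The first term on the right is at most $B(\theta_0)$. For the second, exchange the integrals and use

$$\int_\theta^{\theta_1}V_t\,dt\preceq\sum_j(d_j-\theta)_+v_jv_j'\preceq K-M_\theta .\qquad\square$$

**Moments of a ridge forecast.** Let $Z$ be the history of $z_t$, and $z$ its current value. For $M\succeq0$ and $\lambda>0$, put

$$S=\lambda I+ZMZ',\qquad\hat f=z'MZ'S^{-1}\mathbf f,\qquad A=MZ'S^{-1}Z .$$

If $M=\theta\sum_{j\le p}v_jv_j'$, this is the forecast (2) with $\tau=\lambda/(T\theta)$. By Assumption 2, every nonzero $M_\theta$ has this form.

Work in an eigenbasis of $M$, with eigenvalues $\mu_i$. The columns $Z_i$ of $Z$ are independent standard normal vectors. Let $S_{-i}$ omit the term $\mu_iZ_iZ_i'$. Flipping the sign of one column shows that $E[A]$ and $E[A'A]$ are diagonal. Therefore

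$$E[f\hat f]=\sum_iK_{ii}EA_{ii},\qquad A_{ii}=h(\mu_iZ_i'S_{-i}^{-1}Z_i),\tag{15}$$

$$E\hat f^2=\sum_iK_{ii}\sum_kEA_{ki}^2+\sigma^2\sum_k\mu_k^2E|S^{-1}Z_k|^2.\tag{16}$$

**Lemma 3 (What a miner can secure).** *Under Assumptions 1 and 2 with $T\ge12$, we have $B(\theta)\le10q$ for all $\theta$. For every $\bar R<1$ and $\eta>0$ there is $\delta>0$ such that $2G(\theta)\le(\frac12+\eta)q$ for all $\theta$ whenever $R\le\bar R$, $q\le\delta$ and $T\ge1/\delta$.*

*Proof.* Take $M=M_\theta$. Let $S_\circ$ be $S$ with term $k$ and at most one other term removed. Put

$$s=Z_k'S_\circ^{-1}Z_k/T,\qquad r=Z_k'S_\circ^{-2}Z_k/T,\qquad\chi_k=\max E\big[g(T\mu_ks)\,r/s\big],$$

where the maximum is over the choices of $S_\circ$.

For $k\ne i$, Sherman–Morrison gives $|A_{ki}|\le\mu_k|Z_k'S_{-i}^{-1}Z_i|$. Average over $Z_i$ and apply Sherman–Morrison again:

$$EA_{ki}^2\le\mu_k^2E|S_{-i}^{-1}Z_k|^2\le\mu_k\chi_k .$$

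Likewise $\mu_k^2E|S^{-1}Z_k|^2\le\mu_k\chi_k$. Since $\operatorname{tr}K+\sigma^2=1$, equation (16) gives

$$E\hat f^2\le\sum_iK_{ii}EA_{ii}^2+\sum_k\mu_k\chi_k.\tag{17}$$

By (1), $q\ge2bE[f\hat f]-b^2E\hat f^2$ for every $b$. I also use the bounds

$$\frac rs\le\frac1\lambda,\qquad s\le\frac{|Z_k|^2}{T\lambda},\qquad\frac1s\le\frac T{|Z_k|^2}\,e'S_\circ e,\quad\text{where } e=\frac{Z_k}{|Z_k|}.\tag{18}$$

The variable $e'S_\circ e$ is independent of $|Z_k|$. It equals $\lambda$ plus a weighted sum of independent $\chi_1^2$ variables, with total weight at most $\operatorname{tr}M\le1$.

*First claim.* Take $\lambda=4$ and $b=1$. By (18), $Es\le\frac14$ and $E[1/s]\le5T/(T-2)\le6$. Jensen's inequality gives

$$EA_{ii}\ge h(T\mu_i/6),\qquad\chi_k\le\tfrac14h(T\mu_k/4)\le\tfrac38h(T\mu_k/6).$$

Since $A_{ii}^2\le A_{ii}$ and $\mu_i\le K_{ii}$, equations (15) and (17) yield

$$q\ge\tfrac58\sum_iK_{ii}h(T\mu_i/6)\ge\tfrac5{48}B(\theta).$$

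*Second claim.* Take $\lambda=1-\operatorname{tr}M\ge1-\bar R$ and $b=2$. All limits below are uniform as $q+1/T\to0$. By the first claim, $\psi=\psi(\theta)\le10q\to0$.

The eigenvalues with $T\mu_i>1$ sum to at most $2\psi$, so there are at most $2T\psi$ of them. The other eigenvalues satisfy $T\sum\mu_i^2\le2\psi$. Remove the terms with $T\mu_i>1$ from $S_\circ$, and call the result $S_0$. Then

$$ES_0=(1-\Delta)I\ \text{ with }\ 0\le\Delta\le2\psi+\frac2T,\qquad\frac1TE\|S_0-ES_0\|_F^2\le(T+1)\sum_{T\mu_i\le1}\mu_i^2\le4\psi .$$

Since $S_\circ-S_0$ has rank at most $2T\psi$, interlacing shows that the empirical spectral distribution of $S_\circ$ converges in probability to a point mass at one. Since $S_\circ\succeq(1-\bar R)I$, the normalized traces of $S_\circ^{-1}$ and $S_\circ^{-2}$ tend to one. These traces are the conditional means of $s$ and $r$, whose conditional variances are $O(1/T)$. Hence $s,r\to1$ in probability.

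By (18), $r/s$ is bounded, and $s$ and $1/s$ are bounded in $L^2$. Also, for every $u>0$, the ratio $g(us)/g(u)$ lies between $\min\{s,1/s\}$ and $\max\{s,1/s\}$. Uniform integrability therefore gives

$$E[A_{ii}-A_{ii}^2]\ge(1-o(1))g(T\mu_i),\qquad\chi_k\le(1+o(1))g(T\mu_k).$$

By (15) and (17),

$$q\ge4(1-o(1))\operatorname{tr}[Kg(TM)]-4(1+o(1))\operatorname{tr}[Mg(TM)]\ge4G(\theta)-o(1)B(\theta).$$

Since $B(\theta)\le10q$, we obtain $4G(\theta)\le(1+o(1))q$. □
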